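\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\dens}{\operatorname{dens}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\br}{\bm{r}}
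\newcommand{\bS}{\bm{S}}

\begin{document}
\title{The List-Recovery Constant of Random Linear Codes:\\ Linear is Not Always Best}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the asymptotic list-size of capacity-approaching random linear codes for list-recovery from errors. Fix any prime power $q$, input list-size $1\le\ell<q$ and radius $0<\rho<1-\ell/q$. We show that at gap $\eps$ to capacity the list-size is, with high probability, $(C+o(1))/\eps$ as $\eps\to0$. The constant $C=C(q,\ell,\rho)$ is the maximum of finitely many explicit concave programs, indexed by groups of affine symmetries of the input lists. Outside a discrete set of radii, the list-size is $C/\eps+O_{q,\ell,\rho}(1)$.

We then evaluate $C$. When $\gcd(q,\ell)=1$ it has a closed form, which can exceed the constant in the lower bound of Resch and Yuan. This disproves their conjecture that the bound is tight. When $\gcd(q,\ell)>1$, random linear codes can be worse than uniformly random codes. Specifically:
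\begin{itemize}
\item for $q=4$ and $\ell=2$ they have a larger leading constant at every radius;
\item if $\ell$ and $q$ are powers of $2$, then $\frac{\rho}{2}\ell^{1/\rho}-o(1)\le C\le\ell^{1+1/\rho}+o(1)$ as $q\to\infty$, whereas the constant for uniformly random codes is at most $\ell$.
\end{itemize}
Lastly, we prove that $C\le\ell^{1+5/\rho}$ over every field. The previous upper bound on the leading constant, due to Doron, Mosheiff, Resch and Ribeiro, was exponential in $\ell$ and grew with $q$.
\end{abstract}

\section{Introduction}\label{sec:intro}

An error-correcting code is a set $\cC\subseteq\F_q^n$, and its \emph{rate} is $\frac1n\log_q|\cC|$. In the problem of \emph{list-recovery}, a receiver is given a set $S_i$ of $\ell$ candidate symbols for each coordinate $i$. It must find the codewords that fall outside these \emph{input lists} in at most a $\rho$ fraction of the coordinates. The largest possible number of such codewords is the \emph{list-size}
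\[
L(\cC):=\max_{S_1,\dots,S_n\in\binom{\F_q}{\ell}}\Big|\big\{\vec c\in\cC:|\{i:c_i\notin S_i\}|\le\rho n\big\}\Big|\ .
\]
The code is called $(\rho,\ell,L)$-list-recoverable if $L(\cC)<L$. The case $\ell=1$ is list-decoding.

For $0<\rho<1-\ell/q$, the supremum of the rates at which the list-size can stay bounded is the \emph{capacity} $1-h_{q,\ell}(\rho)$, where
\[
h_{q,\ell}(\rho)=\rho\log_q\frac{q-\ell}{\rho}+(1-\rho)\log_q\frac{\ell}{1-\rho}\ .
\]
We ask how the list-size grows at rate $1-h_{q,\ell}(\rho)-\eps$ when the \emph{gap-to-capacity} $\eps$ is small. Throughout, we abbreviate
\[
h:=h_{q,\ell}(\rho)\qquad\text{and}\qquad B:=\log_q\binom q\ell\ .
\]

\paragraph{Random Ensembles of Codes.} Resch and Yuan~\cite{RY} studied this question for uniformly random codes (RCs) and for random linear codes (RLCs). For RCs the list-size is asymptotic to $B/\eps$. For RLCs, their main theorem is a lower bound of roughly $(B-1+h)/\eps$. They conjectured that this bound is tight, which would mean that RLCs always have the smaller leading constant.

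Doron, Mosheiff, Resch and Ribeiro~\cite{DMRR} later showed that $1/\eps$ is the right order of growth for RLCs. Yuan and Zhu~\cite{YZ} and Silas~\cite{Silas} confirmed the conjectured constant for $\ell=1$. To our knowledge, the constant for $\ell\ge2$ has remained unknown. We find it for all $q$, $\ell$ and $\rho\in(0,1-\ell/q)$.

\subsection{Our Results}\label{subsec:results}

\paragraph{The List-Size of Random Linear Codes.} Let $g$ be a nonzero scalar and $\vec\mu$ a codeword of a linear code. If $gS_i+\mu_i=S_i$ for every $i$, then the output list is closed under the map $\vec c\mapsto g\vec c+\vec\mu$. Symmetric input lists are less numerous than general ones, but each codeword they capture brings a whole orbit with it. The following definition measures this tradeoff. We write $H_q$ for entropy in base $q$, $W^*$ for the dual of a vector space $W$, and $x_U$ for the restriction of $x\in W^*$ to a subspace $U$.

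\begin{definition}[The list-recovery constant]\label{def:constant}
A \emph{frame} $F=(W,M,G)$ consists of a finite-dimensional $\F_q$-vector space $W$, an additive subgroup $M\subseteq W$ that spans $W$, and a subgroup $G\le\F_q^\times$ with $GM=M$. Let
\[
\Omega_F:=\Big\{(x,S)\in W^*\times\tbinom{\F_q}{\ell}:\ gS+x(\mu)=S\text{ for all }g\in G,\ \mu\in M\Big\}\ .
\]
The distribution $\pi$ of a random pair $(\bx,\bS)\in W^*\times\binom{\F_q}{\ell}$ is \emph{spread} if $H_q(\bx_U)\ge h\dim U$ for every subspace $U\le W$. It is \emph{admissible} if it is spread and supported on $\Omega_F$. Its \emph{value} is
\[
\val_F(\pi):=H_q(\bx,\bS)-h\dim W-(1-h)\cdot\mathbf 1\big[G=\{1\}\big]\ .
\]
We define
\[
C=C(q,\ell,\rho):=\max\big\{|M|\,|G|\val_F(\pi):F=(W,M,G)\text{ a frame},\ \pi\text{ admissible}\big\}\ .
\]
\end{definition}

Up to isomorphism, only finitely many frames have an admissible distribution (Section~\ref{subsec:frames}). For each of them, one maximizes a concave function over a compact convex set. The trivial frame $(0,0,\{1\})$ contributes $B-1+h$, the constant of Resch and Yuan. Our main theorem says that affine symmetry accounts for the entire leading term.

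\begin{theorem}[List-Recoverability of Random Linear Codes]\label{thm:main}
Fix a prime power $q$, an integer $1\le\ell<q$ and $\rho\in(0,1-\ell/q)$. There is a function $E(\eps)$, which is $o(1/\eps)$ as $\eps\to0$, with the following property. For every sufficiently small $\eps>0$, a random linear code $\cC\le\F_q^n$ of rate $1-h-\eps$ satisfies
\[
\Big|L(\cC)-\frac{C(q,\ell,\rho)}{\eps}\Big|\le E(\eps)
\]
with probability tending to $1$ as $n\to\infty$.

Moreover, one may take $E(\eps)=O_{q,\ell,\rho}(1)$ unless $\rho$ belongs to a set of \emph{exceptional} radii, which depends only on $q$ and $\ell$. This set has finitely many elements above any positive number, and it is empty if $\gcd(q,\ell)=1$.
\end{theorem}

\paragraph{Evaluating the Constant.} The behaviour of $C$ depends on whether the characteristic divides $\ell$. If it does not, as is the case over every prime field, then only multiplicative symmetries are available.

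\begin{theorem}[The Coprime Case]\label{thm:coprime}
Let $q,\ell,\rho$ be as in Theorem~\ref{thm:main}, with $\gcd(q,\ell)=1$. Then $C$ is the largest of $B-1+h$ and the numbers
\[
g\log_q\binom{(q-1)/g}{\lfloor\ell/g\rfloor}\ ,\qquad\text{where }g\ge2,\quad g\mid q-1,\quad\ell\equiv0\text{ or }1\pmod g\ .
\]
In particular, $C<B$.
\end{theorem}

For example, if $q$ is odd and $\ell=2$ then $C=\log_q\frac{q-1}{2}+\max\{h,\log_q\frac{q-1}{2}\}$. As $h\to\log_q2$ when $\rho\to0$, the conjecture of~\cite{RY} fails at all small radii for every odd $q\ge7$. Still, in the coprime case RLCs do beat RCs, as Resch and Yuan expected. Additive symmetries can reverse this.

\begin{proposition}\label{prop:F4}
For every $\rho\in(0,1/2)$ we have $C(4,2,\rho)\ge\log_4\sqrt{48}>\log_46=B$.
\end{proposition}

Our last theorem bounds the effect of additive symmetries from both sides.

\begin{theorem}[Growth of the Constant]\label{thm:growth}
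Let $q,\ell,\rho$ be as in Theorem~\ref{thm:main}, and let $p$ be the characteristic of $\F_q$. Write $b=\gcd(q,\ell)=p^s$ and $\beta=\frac{h-\log_qb}{1-\log_qb}$. Then $\rho\le\beta<1$ and
\[
p^{\lfloor s/\beta\rfloor}\left(\log_q\binom{q/b}{\ell/b}-1+h\right)\ \le\ C\ \le\ b^{\frac1\beta\left(1+\frac{4}{\log_2(q/b)}\right)}\cdot B\ .
\]
Consequently $C\le\ell^{1+5/\rho}$. If $\ell=2^s$ and $\rho$ are fixed and $q\to\infty$ through powers of $2$, then
\[
\tfrac\rho2\,\ell^{1/\rho}-o(1)\le C\le\ell^{1+1/\rho}+o(1)\ .
\]
\end{theorem}

Thus, over large fields of characteristic $2$, the constant is less than $\ell$ when $\ell$ is odd, and at least of order $\ell^{1/\rho}$ when $\ell$ is a power of $2$. Doron et al.~\cite[Section~1.3]{DMRR} asked for better upper bounds, or new lower bounds, in terms of $\ell$ and $q$. Theorem~\ref{thm:growth} gives both in the limit $\eps\to0$. Figure~\ref{fig:table} compares the bounds.

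\begin{remark}
We fix $q,\ell,\rho$, then take $\eps$ small, and then let $n\to\infty$. Our error terms are not uniform in $q,\ell,\rho$, and we have not optimized them. In particular, we do not claim list-size $\ell^{1+5/\rho}/\eps$ when $q$ grows with $1/\eps$. Over sufficiently large fields, linear codes need lists of size exponential in $1/\eps$ once $\ell\ge2$~\cite{LS}.
\end{remark}

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}
\hline
Source & Model & Parameters & Coefficient of $1/\eps$\\
\hline\hline
\cite{RY} & RC & all & $=B$\\ \hline
\cite{RY} & RLC & all & $\ge B-1+h$\\ \hline
\cite{DMRR} & RLC & $\rho$ away from $0$ and $1-\ell/q$ & $\le q^{\ell\cdot\mathrm{polylog}(q)}$\\ \hline
\cite{GLMRSW,YZ,Silas} & RLC & $\ell=1$ & $=h$\\
\hline\hline
Theorem~\ref{thm:main} & RLC & all & $=C(q,\ell,\rho)$\\ \hline
Theorem~\ref{thm:growth} & RLC & all & $\le\ell^{1+5/\rho}$\\ \hline
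Theorem~\ref{thm:growth} & RLC & $\ell=2^s$, $q=2^m\to\infty$ & $\ge\frac\rho2\ell^{1/\rho}-o(1)$\\ \hline
\end{tabular}
\caption{The leading constant of the list-size at rate $1-h-\eps$, for fixed $q$, $\ell$ and $0<\rho<1-\ell/q$.}
\label{fig:table}
\end{figure}

\subsection{Techniques}\label{subsec:techniques}

Like~\cite{RY}, we work in the thresholds framework of Mosheiff et al.~\cite{MRRSW}. A list of codewords spans a space $V$, and reading a random coordinate gives a random linear functional on $V$. Roughly speaking, an RLC contains lists with these statistics exactly when every subspace of $V$ carries entropy at least $h+\eps$ per dimension.

\paragraph{The Lower Bound.} The bad lists of~\cite{RY} consist of independent noisy samples from a uniformly random input list. We draw the input list from an admissible distribution instead, and include the orbit of each sample. To check all subspaces, we add one dimension at a time. If the entropy gathered so far falls short of the target, then the input list is still uncertain, and so the next sample yields extra entropy. This gives a simple recursion.

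\paragraph{The Upper Bound.} We find a subspace of bounded dimension such that, after conditioning on it, small independent sets of list elements behave almost like independent samples. This step is in the spirit of correlation rounding~\cite{RT}. A mixing estimate like those of~\cite{GHK,DMRR} then rules out short linear relations, and a second-moment argument shows that there are few long ones. What remains is a union of small clusters, each described by a set of affine maps. Each cluster loses entropy in proportion to how often its maps move the input list. So a shape of cluster that occurs often generates a group of approximate symmetries, and hence a frame.

\paragraph{Bounding the Constant.} The main task is to bound $|M|$. We count the functionals that take few values on $M$ by a sampling argument, modelled on Karger's count of minimum cuts~\cite{Karger}. We then combine these counts along a Harder--Narasimhan-type filtration of $M$. This last step is an inequality of Brascamp--Lieb type. Such inequalities were applied to list-recovery by Brakensiek, Chen, Dhar and Zhang~\cite{BCDZ}.

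\subsection{Related Work}

\paragraph{List Size Lower Bounds for Random Linear Codes.} Guruswami et al.~\cite{GLMRSW} proved the lower bound with constant $h$ for $\ell=1$. They also used input lists arising from a subfield to show that zero-error list-recovery can require lists of size $\ell^{\Omega(1/\eps)}$. Our use of additive symmetry develops that idea. Lists containing scalar multiples of their elements appear in the average-radius lower bounds of Yuan and Zhu~\cite{YZ}, and in the list-decoding lower bounds of Epelbaum, Leonov and Mosheiff~\cite{ELM} for growing alphabets.

\paragraph{List Size Upper Bounds for Random Linear Codes.} For list-decoding, Guruswami, H\aa stad and Kopparty~\cite{GHK} obtained $O_{q,\rho}(1/\eps)$. The sharp upper bound is due to Li and Wootters~\cite{LW} for $q=2$ and to~\cite{YZ,Silas} for all $q$. For list-recovery over a fixed field, the closest earlier upper bound is that of~\cite{DMRR}; unlike our asymptotic bounds, it holds for every gap $\eps$. For large fields and radii near the Singleton bound, see~\cite{LS,BCDZ}.

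\subsection{Open Problems}
\begin{itemize}
\item Identify the optimal frames when $\gcd(q,\ell)>1$, and close the gap in Theorem~\ref{thm:growth}.
\item Determine the second-order term of the list-size at exceptional radii.
\item Determine how small $\eps$ must be, in terms of $q$ and $\ell$, for the leading term to dominate.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:prelims} reduces Theorem~\ref{thm:main} to a problem about entropy. The lower and upper bounds are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Section~\ref{sec:constant} evaluates the constant.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Miscellaneous Notations.} The parameters $q=p^m$, $\ell$ and $\rho$ are fixed as in Theorem~\ref{thm:main}, and $b=\gcd(q,\ell)=p^s$. Implied constants may depend on these parameters, but never on $\eps$. Random variables are in boldface. Spans and dimensions are over $\F_q$, while $\dim_p$ denotes dimension over $\F_p$. On $[0,1-\ell/q]$ the function $h_{q,\ell}$ is concave and increases strictly from $\log_q\ell$ to $1$. Hence $\log_qb<h<1$.

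\paragraph{Coding Theory Terminology.} A random linear code of rate $R$ is the kernel of a uniformly random $\lceil(1-R)n\rceil\times n$ matrix over $\F_q$. An event holds \emph{with high probability} if its probability tends to $1$ as $n\to\infty$.

\subsection{Information-Theoretic Concepts}

Entropy $H_q$, mutual information $I_q$ and relative entropy $D_q$ are in base $q$. Pinsker's inequality bounds total variation distance by $\sqrt{D_q\ln(q)/2}$. On a fixed finite set, two distributions at total variation distance $\eta$ have entropies within $O(\sqrt\eta)$ of each other.

For $S\in\binom{\F_q}{\ell}$, let $P_S$ be the distribution on $\F_q$ with mass $\alpha_1=\frac{1-\rho}{\ell}$ on each element of $S$ and mass $\alpha_0=\frac{\rho}{q-\ell}$ on each other element. We have $\alpha_1>\alpha_0>0$ and $H_q(P_S)=h$. For any jointly distributed $\bu\in\F_q$ and $\bS\in\binom{\F_q}{\ell}$,
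\begin{equation}\label{eq:cross}
\Pr[\bu\notin\bS]\le\rho\quad\Longrightarrow\quad\E\big[-\log_qP_{\bS}(\bu)\big]\le h\ .
\end{equation}
The second part of the next lemma plays the role that intersections of two Hamming balls play in~\cite{YZ}.

\begin{lemma}\label{lem:info}
There is a constant $c>0$ such that the following hold.
\begin{enumerate}
\item[(a)] If $\bu$ has distribution $P_{\bS}$ conditionally on $(\bS,\by)$, then $H_q(\bu|\by)\ge h+c\,H_q(\bS|\by)^2$.
\item[(b)] Suppose $\bS,\bS'\in\binom{\F_q}{\ell}$ are functions of $\by$, and that $\Pr[\bu\notin\bS]\le\rho$ and $\Pr[\bu\notin\bS']\le\rho$. Then $H_q(\bu|\by)\le h-c\Pr[\bS\ne\bS']$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Jensen's inequality it suffices to treat constant $\by$. Let $\bar P$ be the distribution of $\bu$, so that $H_q(\bu)-h=\E\,D_q(P_{\bS}\|\bar P)$. Distinct distributions $P_S$ are at distance at least $\alpha_1-\alpha_0$. So there is a set $S_0$ such that every $P_S$ with $S\ne S_0$ is at distance at least $(\alpha_1-\alpha_0)/2$ from $\bar P$. Put $\eta=\Pr[\bS\ne S_0]$. Pinsker's inequality gives $H_q(\bu)-h=\Omega(\eta)$, while $H_q(\bS)=O(\sqrt\eta)$.

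(b) Let $Z(S,S')=\sum_u\sqrt{P_S(u)P_{S'}(u)}$. This equals $1$ if $S=S'$, and is less than $1$ otherwise. Compare the conditional distribution of $\bu$ with $\sqrt{P_{\bS}P_{\bS'}}/Z(\bS,\bS')$. Nonnegativity of relative entropy and~\eqref{eq:cross} give $H_q(\bu|\by)\le h+\E\log_qZ(\bS,\bS')$.
\end{proof}

\subsection{Thresholds}

We use a coordinate-free version of the types of~\cite{MRRSW}.

\begin{definition}[Configurations, abundance]
A \emph{configuration} consists of a finite-dimensional space $V$, a subset $\Lambda\subseteq V$, and a random pair $(\bx,\bS)\in V^*\times\binom{\F_q}{\ell}$ such that $\Pr[\bx(\lambda)\notin\bS]\le\rho$ for all $\lambda\in\Lambda$. Its \emph{size} is $|\Lambda|$. The \emph{surplus} of a subspace $U\le V$ is
\[
\sigma(U):=H_q(\bx_U)-h\dim U\ .
\]
The configuration is \emph{$\eps$-abundant} if $\sigma(U)\ge\eps\dim U$ for all $U\le V$. We let $\cL(\eps)$ be the largest size of an $\eps$-abundant configuration.
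\end{definition}

By restricting $\bx$, we may assume that $\Lambda$ spans $V$. Then~\eqref{eq:cross} gives $H_q(\bx)\le B+h\dim V$. Thus abundance forces $\dim V\le B/\eps$, and $\cL(\eps)$ is finite. We use the notation $\sigma$ for any random functional. It is concave in the distribution of $\bx$, and it is submodular:
\begin{equation}\label{eq:submod}
\sigma(U)+\sigma(U')-\sigma(U+U')-\sigma(U\cap U')=I_q(\bx_U;\bx_{U'}|\bx_{U\cap U'})\ge0\ .
\end{equation}

The following is the threshold theorem of~\cite{MRRSW} in our language. Appendix~\ref{app:threshold} contains a proof for completeness.

\begin{proposition}\label{prop:threshold}
Let $0<\eps_1<\eps<\eps_2<1-h$. With high probability, a random linear code $\cC$ of rate $1-h-\eps$ satisfies $\cL(\eps_2)\le L(\cC)\le\cL(\eps_1)$.
\end{proposition}

\subsection{Frames}\label{subsec:frames}

The \emph{stabilizer} $\{a\in\F_q:S+a=S\}$ of an $\ell$-set $S$ is an additive group whose order divides both $\ell$ and $q$. If $(x,S)\in\Omega_F$ then $x(M)$ lies in this group, so $|x(M)|\le b$. A basis of any $U\le W$ can be extended to a basis of $W$ by elements of $M$. Hence every distribution supported on $\Omega_F$ satisfies
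\begin{equation}\label{eq:cheap}
H_q(\bx|\bx_U,\bS)\le\dim(W/U)\log_qb\le h\dim(W/U)\ .
\end{equation}
Taking $U=0$ gives
\begin{equation}\label{eq:valbound}
\val_F(\pi)\le H_q(\bS)\le B\qquad\text{and}\qquad H_q(\bx)\le B+\dim W\cdot\log_qb\ .
\end{equation}
So a frame with an admissible distribution has $\dim W\le B/(h-\log_qb)$, and the maximum defining $C$ is attained. The trivial frame shows that $C\ge B-1+h>0$.

\begin{definition}[Exceptional radii]
For a frame with $W\ne0$ and $\Omega_F\ne\emptyset$, let
\[
\dens(F):=\max_{\pi\text{ supported on }\Omega_F}\ \min_{0\ne U\le W}\frac{H_q(\bx_U)}{\dim U}\ .
\]
The radius $\rho$ is \emph{exceptional} if $h_{q,\ell}(\rho)=\dens(F)$ for some such frame.
\end{definition}

The number $\dens(F)$ does not depend on $\rho$, and by~\eqref{eq:valbound} it is at most $\log_qb+B/\dim W$. Thus there are finitely many exceptional radii above any positive number. If $b=1$ then $x=0$ throughout $\Omega_F$, so $\dens(F)=0$ and no radius is exceptional. We will use the following immediate consequence of the definition.
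\begin{quote}
$(\ast)$ If $\rho$ is not exceptional and $F$ has an admissible distribution, then there are $\delta>0$ and a distribution $\pi'$ on $\Omega_F$ under which $\sigma(U)\ge\delta\dim U$ for all $U\le W$.
\end{quote}

\section{Lower Bound on List-Size for List-Recovery}\label{sec:lower}

\begin{theorem}\label{thm:lower}
As $\eps\to0$ we have $\cL(\eps)\ge(C-o(1))/\eps$. If $\rho$ is not exceptional, then $\cL(\eps)\ge C/\eps-O(1)$.
\end{theorem}

For this section, fix a frame $F=(W,M,G)$ and an admissible $\pi^*$ that attain $C$. Let $k=\dim W$ and $v^*=\val_F(\pi^*)>0$.

Call a distribution on $\Omega_F$ \emph{balanced} if either $G\ne\{1\}$, or the distribution is invariant under $(x,S)\mapsto(x,S+a)$ for all $a\in\F_q$. When $G=\{1\}$, we can balance any distribution by adding an independent uniform element of $\F_q$ to $\bS$. This keeps the support inside $\Omega_F$, preserves the distribution of $\bx$, and does not decrease the value.

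\begin{definition}[The bad configuration]\label{def:bad}
Let $\pi$ be supported on $\Omega_F$, and let $d\ge1$. Put $V=W\oplus\F_q^d$, and let $e_1,\dots,e_d$ be the standard basis of the second summand. Sample $(\bx_W,\bS)\sim\pi$, and then sample $\bx(e_1),\dots,\bx(e_d)$ independently from $P_{\bS}$. Let
\[
\Lambda=\{ge_i+\mu:\ g\in G,\ \mu\in M,\ 1\le i\le d\}\ .
\]
\end{definition}

By the definition of $\Omega_F$, we have $\bx(ge_i+\mu)\in\bS$ if and only if $\bx(e_i)\in\bS$. So this is a configuration, and its size is $d|M||G|$. The next lemma controls the subspaces that are not contained in $W$.

\begin{lemma}\label{lem:abundance}
There are constants $\xi,K>0$ with the following property. Let $\pi$ be a balanced distribution on $\Omega_F$ with $v:=\val_F(\pi)\ge v^*/2$, under which every subspace of $W$ has surplus at least $-\xi$. Then, for every $d$, the configuration of Definition~\ref{def:bad} satisfies
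\[
\sigma(U)\ge\frac{v}{d+K}\dim U\qquad\text{for all }U\le V\text{ with }U\not\le W\ .
\]
\end{lemma}

We deduce the theorem first, and prove the lemma in Section~\ref{subsec:abundance}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We perturb $\pi^*$ so that the subspaces of $W$ also have enough surplus.

\paragraph{Case 1: $\rho$ is not exceptional.} Take $\pi'$ and $\delta$ from $(\ast)$, and let $\pi$ be the result of balancing $(1-\eps/\delta)\pi^*+(\eps/\delta)\pi'$. By concavity, $\sigma(U)\ge\eps\dim U$ for all $U\le W$, and $v=\val_F(\pi)\ge v^*-O(\eps)$. With $d=\lfloor v/\eps-K\rfloor$, Lemma~\ref{lem:abundance} shows that the configuration is $\eps$-abundant. Its size is at least $C/\eps-O(1)$.

\paragraph{Case 2: $\rho$ is arbitrary.} Call $U\le W$ \emph{tight} if $\sigma(U)=0$ under $\pi^*$. Call it \emph{full} if, under $\pi^*$, the restriction $\bx_U$ takes every value in $U^*$ with positive probability.

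Suppose that $U$ and $U'$ are both tight and full. Since $\pi^*$ is spread, \eqref{eq:submod} shows that $U+U'$ is tight, and that $\bx_U$ and $\bx_{U'}$ are independent given $\bx_{U\cap U'}$. So every pair of functionals on $U$ and $U'$ that agree on $U\cap U'$ occurs, and $U+U'$ is full. Consequently there is a tight and full subspace $W_1$ that contains all the others.

Let $\pi'$ be the distribution that samples $\bx_{W_1}$ uniformly, and then samples the rest of $(\bx,\bS)$ from its conditional distribution under $\pi^*$. It has the same support as $\pi^*$. Let $\pi$ be the result of balancing $(1-\theta)\pi^*+\theta\pi'$, where $\theta=2\eps/(1-h)$. Then $v=\val_F(\pi)\ge v^*-O(\eps)$. By concavity, the following hold under $\pi$ for small $\eps$:
\begin{itemize}
\item a subspace $U\le W_1$ has surplus at least $2\eps\dim U$;
\item a subspace of $W$ that is not tight has surplus $\Omega(1)$;
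\item any other $U\le W$ has surplus at least $-O(\eps)$, and $\bx_U$ misses some value of $U^*$.
\end{itemize}
Call the subspaces of the third kind \emph{deficient}. Fix $\delta\in(0,1)$, and apply Definition~\ref{def:bad} with $d=\lfloor\frac{v}{(1+\delta)\eps}-K\rfloor$. For small $\eps$, Lemma~\ref{lem:abundance} and the list above give $\sigma(U)\ge(1+\delta)\eps\dim U$ for every $U\le V$ that is not deficient.

Now modify the configuration. With probability $\zeta=\delta\eps$, replace $(\bx,\bS)$ by the following pair: the set is a fixed $S_0\ni0$, and the functional is $0$ with probability $1-\rho$ and uniform on $V^*$ otherwise. The result is still a configuration. By concavity, each surplus $\sigma(U)$ falls by at most $\zeta\dim U$, so the subspaces that are not deficient have $\sigma(U)\ge\eps\dim U$.

Suppose $U$ is deficient. A value that $\bx_U$ used to miss now has probability between $\zeta\rho q^{-k}$ and $\zeta$. It contributes at least $\zeta\rho q^{-k}\log_q(1/\zeta)$ to the entropy. As $y\log_q(1/y)$ is concave and nonnegative on $[0,1]$, every other value contributes at least $1-\zeta$ times what it did before. Thus
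\[
\sigma(U)\ge\delta\eps\rho q^{-k}\log_q\frac{1}{\delta\eps}-O(\eps)\ge\eps\dim U
\]
for small $\eps$. We conclude that $\cL(\eps)\ge\frac{C}{(1+\delta)\eps}-O(1)$ for all small $\eps$, and $\delta$ was arbitrary.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:abundance}}\label{subsec:abundance}

We first show that shifting the input list cannot remove too much entropy. This is where the term $1-h$ in the definition of the value arises.

\begin{claim}\label{claim:shift}
For all $U_0\le W$ and $z\in V$ we have $H_q(\bx_{U_0},\bS+\bx(z))-h\dim U_0\ge v$.
\end{claim}

\begin{proof}
By~\eqref{eq:cheap}, $H_q(\bx_{U_0},\bS)-h\dim U_0\ge H_q(\bx_W,\bS)-hk$. So it suffices to prove
\begin{equation}\label{eq:shift}
H_q(\bx_{U_0},\bS+\bx(z))\ge H_q(\bx_{U_0},\bS)-(1-h)\cdot\mathbf 1\big[G=\{1\}\big]\ .
\end{equation}

Suppose $G$ contains some $g\ne1$. We show that if $S$ and $S+a$ are both invariant under multiplication by $g$, then they are equal. Indeed, $S+ga=S+a$, so $(g-1)a$ lies in the stabilizer $T$ of $S$. Since $gT=T$, multiplication by $g-1$ maps the finite set $T$ injectively into itself, and hence onto itself. So $a\in T$. It follows that $\bS+\bx(z)$ determines $\bS$, which gives~\eqref{eq:shift}.

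Suppose now that $G=\{1\}$. If $z\in W$, then $(\bx_W,\bS+\bx(z))$ has distribution $\pi$ because $\pi$ is balanced, and~\eqref{eq:shift} follows. If $z\notin W$, then $z$ involves some $e_j$, so $H_q(\bx(z)|\bx_W,\bS)\ge h$. Therefore
\[
H_q(\bx_{U_0},\bS+\bx(z))+1\ge H_q(\bx_{U_0},\bS,\bx(z))\ge H_q(\bx_{U_0},\bS)+h\ .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:abundance}]
Let $U_0=U\cap W$ and $t=\dim(U/U_0)$, so that $1\le t\le d$. After Gaussian elimination and a relabelling of the $e_i$, the space $U$ is spanned by $U_0$ and vectors
\[
u_i=e_i+z_i\quad(1\le i\le t)\ ,\qquad z_i\in V':=W+\spa(e_{t+1},\dots,e_d)\ .
\]
Put $U_i=U_0+\spa(u_1,\dots,u_i)$, $\sigma_i=\sigma(U_i)$ and $\bS_i=\bS+\bx(z_i)$. Conditionally on $(\bx_{V'},\bS)$, the variables $\bx(u_i)$ are independent, with distributions $P_{\bS_i}$. This has two consequences.

First, $H_q(\bx_{U_{i-1}}|\bx_{U_0},\bS_i)\ge(i-1)h$. Together with Claim~\ref{claim:shift}, this gives
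\[
\sigma_{i-1}+H_q(\bS_i|\bx_{U_{i-1}})=H_q(\bx_{U_{i-1}},\bS_i)-h\dim U_{i-1}\ge H_q(\bx_{U_0},\bS_i)-h\dim U_0\ge v\ .
\]
Second, $\bx(u_i)$ has distribution $P_{\bS_i}$ conditionally on $(\bS_i,\bx_{U_{i-1}})$. By Lemma~\ref{lem:info}(a) and the last display,
\begin{equation}\label{eq:recursion}
\sigma_i\ge\sigma_{i-1}+c\max\{v-\sigma_{i-1},0\}^2\ .
\end{equation}

Set $v_0=v^*/2$, $\xi=cv_0^2/8$ and $t_0=2/(cv_0)$. If $\sigma_0\ge v/2$ then $\sigma_t\ge v_0/2$. Otherwise $\sigma_t\ge\sigma_1\ge-\xi+cv_0^2/4=\xi$. In both cases $\sigma(U)=\Omega(1)$. As $v\le B$, we get $v\dim U/\sigma(U)=O(1)$ whenever $t\le t_0$.

Next we show that $\sigma_t\ge v-1/(ct)$. We may assume $\sigma_t<v$, so that the numbers $a_i=v-\sigma_i$ are positive and nonincreasing. Then~\eqref{eq:recursion} gives $1/a_i-1/a_{i-1}\ge ca_{i-1}/a_i\ge c$, whence $a_t\le1/(ct)$. For $t>t_0$ it follows that $\sigma(U)\ge v(1-\frac{t_0}{2t})\ge v/(1+\frac{t_0}{t})$, and so
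\[
\frac{v\dim U}{\sigma(U)}\le(t+k)\Big(1+\frac{t_0}{t}\Big)\le d+t_0+2k\ .
\]
A sufficiently large constant $K$ therefore works for every $t$.
\end{proof}

\section{Upper Bound on List-Size for List-Recovery}\label{sec:upper}

\begin{theorem}\label{thm:upper}
As $\eps\to0$ we have $\cL(\eps)\le(C+o(1))/\eps$. If $\rho$ is not exceptional, then $\cL(\eps)\le C/\eps+O(1)$.
\end{theorem}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:lower} and~\ref{thm:upper} by applying Proposition~\ref{prop:threshold} with $\eps_1=\eps-\eps^2$ and $\eps_2=\eps+\eps^2$.

The proof of Theorem~\ref{thm:upper} uses two lemmas. The first describes the shape of an abundant configuration, and we postpone its proof to Section~\ref{subsec:structure}.

\begin{lemma}\label{lem:structure}
Consider a configuration in which $\Lambda$ spans $V$ and every subspace has nonnegative surplus. There are a subspace $V_0\le V$ of dimension $O(1)$, and elements $e_1,\dots,e_d\in\Lambda$ that form a basis modulo $V_0$, such that all but $O(1)$ elements of $\Lambda$ have the form $ae_i+w$ with $a\in\F_q^\times$ and $w\in V_0$.
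\end{lemma}

The second lemma says that approximate symmetry is hardly better than exact symmetry.

\begin{lemma}\label{lem:stability}
Fix a frame $F=(W,M,G)$. There is a function $\omega$, with $\omega(\eta)\to0$ as $\eta\to0$, such that every spread $\pi$ with $\pi(\Omega_F)\ge1-\eta$ satisfies
\[
\val_F(\pi)\le\frac{C}{|M||G|}+\omega(\eta)\ .
\]
If $\rho$ is not exceptional, we may take $\omega(\eta)=O_F(\sqrt\eta)$.
\end{lemma}

\begin{proof}
The spread distributions form a compact set, on which $\val_F$ is continuous and bounded. So only small $\eta$ matters. A limit of spread distributions along which $\eta\to0$ is admissible, and this proves the first assertion. If $F$ has no admissible distribution, the same argument shows that $\eta$ is bounded away from $0$, and we are done.

Otherwise, let $\rho$ be non-exceptional and take $\pi'$ from $(\ast)$. Conditioning $\pi$ on $\Omega_F$ changes its value and each surplus by $O_F(\sqrt\eta)$. Now mix in $\pi'$ with a suitable weight $O_F(\sqrt\eta)$. By concavity, the result is admissible and has value at least $\val_F(\pi)-O_F(\sqrt\eta)$. This value is at most $C/(|M||G|)$.
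\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take an $\eps$-abundant configuration in which $\Lambda$ spans $V$, and apply Lemma~\ref{lem:structure}. We may assume $d\ge1$. Let $\mathcal A$ be the group of maps $u\mapsto au+w$ on $V$ with $a\in\F_q^\times$ and $w\in V_0$. Its order is at most a constant $A$. The \emph{pattern} of an index $i$ is the set $\{\phi\in\mathcal A:\phi(e_i)\in\Lambda\}$. There are $O(1)$ possible patterns. If $n_\Pi$ indices have pattern $\Pi$, then
\begin{equation}\label{eq:count}
\sum_\Pi n_\Pi=d\qquad\text{and}\qquad|\Lambda|\le\sum_\Pi n_\Pi|\Pi|+O(1)\ .
\end{equation}

\paragraph{Step 1: a pattern yields a frame.} Fix $\Pi$ with $n_\Pi\ge1$, and let $\Gamma\le\mathcal A$ be the group it generates. Let $G\le\F_q^\times$ be the group of multipliers of elements of $\Gamma$, and let $M\subseteq V_0$ be the group of translations in $\Gamma$. Conjugating a translation shows that $GM=M$. So $F=(W,M,G)$ is a frame, where $W=\spa(M)$. Also $|\Pi|\le|\Gamma|=|M||G|$. Since $\dim W=O(1)$, only $O(1)$ frames can arise up to isomorphism, and constants depending on $F$ are uniformly bounded.

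If $G\ne\{1\}$, choose a map $u\mapsto gu+w$ in $\Gamma$ such that $g$ generates the cyclic group $G$, and let $o=w/(1-g)\in V_0$ be its fixed point. If $G=\{1\}$, let $o=e_d$. In both cases $\Gamma$ consists of the maps
\[
\phi_{a,\mu}:u\mapsto o+a(u-o)+\mu\qquad(a\in G,\ \mu\in M)\ .
\]
Put $\bS'=\bS-\bx(o)$, $\by=(\bx_W,\bS')$ and $\eta=\Pr[\by\notin\Omega_F]$. For fixed $x\in W^*$, the group $\Gamma$ acts on $\F_q$ by letting $\phi_{a,\mu}$ send $y$ to $ay+x(\mu)$. A set preserved by the generators is preserved by the whole group. Hence some $\phi_{a,\mu}\in\Pi$ satisfies
\[
\Pr[\bS''\ne\bS']\ge\eta/A\ ,\qquad\text{where }\bS'':=a^{-1}(\bS'-\bx(\mu))\ .
\]

\paragraph{Step 2: the frame bounds $d$.} For $i\le d-1$, let $e_i'=e_i-o$. These vectors are independent modulo $W$. We have $\Pr[\bx(e_i')\notin\bS']\le\rho$, so $H_q(\bx(e_i')|\by)\le h$. If $i$ has pattern $\Pi$, then $\phi_{a,\mu}(e_i)\in\Lambda$, which means that $\Pr[\bx(e_i')\notin\bS'']\le\rho$ too. In that case Lemma~\ref{lem:info}(b) gives $H_q(\bx(e_i')|\by)\le h-c'\eta$, where $c'=c/A$. Abundance, applied to $U=W+\spa(e_1',\dots,e_{d-1}')$, now yields
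\[
\eps(d-1)\le\sigma(U)\le H_q(\by)-h\dim W-c'(n_\Pi-1)\eta\ .
\]

If $G\ne\{1\}$, let $\pi$ be the distribution of $\by$. If $G=\{1\}$, let $\pi$ be the distribution of $(\bx_W,\bS'+\bz)$, where $\bz\in\F_q$ is uniform and independent of everything else. In the second case $\Pr[\bz\notin\bS'+\bz]=\Pr[\bx(e_d)\notin\bS]\le\rho$, so~\eqref{eq:cross} gives
\[
H_q(\by)+1=H_q(\bx_W,\bS'+\bz,\bz)\le H_q(\bx_W,\bS'+\bz)+h\ .
\]
In both cases $\pi$ is spread, $\pi(\Omega_F)=1-\eta$, and
\begin{equation}\label{eq:key}
\eps(d-1)\le\val_F(\pi)-c'(n_\Pi-1)\eta\ .
\end{equation}

\paragraph{Step 3: summing over patterns.} The left side of~\eqref{eq:key} is nonnegative and $\val_F$ is bounded. So if $n_\Pi\ge\eps^{-1/2}$ then $\eta=O(\sqrt\eps)$, and Lemma~\ref{lem:stability} gives $d|\Pi|\le(C+o(1))/\eps$. Multiplying by $n_\Pi/d$ and summing, we see that these patterns contribute at most $(C+o(1))/\eps$ to~\eqref{eq:count}. The other patterns contribute $O(\eps^{-1/2})$. This proves the first assertion.

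Now let $\rho$ be non-exceptional. If $d\le C/(A\eps)$, then~\eqref{eq:count} already gives $|\Lambda|\le C/\eps+O(1)$. So assume $\eps d\ge C/A$. By~\eqref{eq:key}, Lemma~\ref{lem:stability} and the inequality $\eta\le\sqrt\eta$, every pattern that occurs satisfies
\[
\eps(d-1)\le\frac{C}{|\Pi|}+O(\sqrt\eta)-c'n_\Pi\eta\le\frac{C}{|\Pi|}+O\Big(\frac1{n_\Pi}\Big)\ ,
\]
where the last step maximizes a quadratic in $\sqrt\eta$. Thus $d|\Pi|\le C/\eps+O(1)+O(1/(\eps n_\Pi))$. Multiplying by $n_\Pi/d$ and summing over the $O(1)$ patterns,
\[
|\Lambda|\le\frac C\eps+O(1)+O\Big(\frac1{\eps d}\Big)=\frac C\eps+O(1)\ .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:structure}}\label{subsec:structure}

\begin{proof}
Define the positive constants
\[
\gamma=\alpha_0(\alpha_1-\alpha_0)\ ,\quad\theta=1-q\alpha_0<1\ ,\quad\Delta=1-\rho-\frac\ell q\ ,\quad\nu=\frac{\Delta^2}{4}q^{-2(B+1)/\Delta}\ .
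\]
Choose an integer $T\ge2$ with $q^2\theta^T\le\nu/2$, and then set $\kappa=\gamma^2/(T\ln q)$.

\paragraph{Step 1: choosing $V_0$.} Let $f(U)=H_q(\bx_U|\bS)-h\dim U$. Then $f(U)\ge\sigma(U)-B\ge-B$. Choose $V_0$ to minimize $f(V_0)+\kappa\dim V_0$. Comparison with the zero subspace shows that $f(V_0)\le0$ and $\dim V_0\le B/\kappa$. Put $\by=(\bx_{V_0},\bS)$.

Let $\lambda_1,\dots,\lambda_t\in\Lambda$ be independent modulo $V_0$, and let $U=V_0+\spa(\lambda_1,\dots,\lambda_t)$. We compare two distributions of $(\bx_U,\bS)$. The first is the true distribution $\PP$. Under the second, $\QQ$, the variable $\by$ has its true distribution, and given $\by$ the values $\bx(\lambda_i)$ are independent samples from $P_{\bS}$. By~\eqref{eq:cross} and the choice of $V_0$,
\begin{equation}\label{eq:KL}
D_q(\PP\|\QQ)\le th-H_q(\bx_U|\by)=f(V_0)-f(U)\le\min\{\kappa t,B\}\ .
\end{equation}

\paragraph{Step 2: there are no short relations.} Suppose that $2\le t\le T$ and that $\Lambda$ contains a vector $\lambda=w+\sum_{i=1}^ta_i\lambda_i$, with $w\in V_0$ and all $a_i\ne0$. Under $\QQ$, condition on $\by$ and on $\bx(\lambda_3),\dots,\bx(\lambda_t)$, and let $S$ be the value of $\bS$. The event $\bx(\lambda)\in S$ then takes the form
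\[
\bx(\lambda_1)\in S_1-\frac{a_2}{a_1}\bx(\lambda_2)
\]
for a fixed $\ell$-set $S_1$. We have $P_S(S)=1-\rho$, and every other $\ell$-set has mass at most $1-\rho-(\alpha_1-\alpha_0)$. As $0<\ell<q$, not all translates of $S_1$ equal $S$. Moreover $\bx(\lambda_2)$ takes each value with probability at least $\alpha_0$. Hence $\QQ[\bx(\lambda)\in\bS]\le1-\rho-\gamma$.

However, $\PP[\bx(\lambda)\in\bS]\ge1-\rho$. By~\eqref{eq:KL} and Pinsker's inequality, $\PP$ and $\QQ$ are at distance at most $\gamma/\sqrt2$. This is a contradiction.

For each one-dimensional subspace of $V/V_0$ that is spanned by an element of $\Lambda$, choose one such element as its \emph{representative}. A minimal set of representatives that is dependent modulo $V_0$ has at least three elements. By what we just proved, it must have more than $T+1$. So any $T+1$ or fewer representatives are independent modulo $V_0$.

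\paragraph{Step 3: there are few long relations.} Choose representatives $e_1,\dots,e_d$ that form a basis modulo $V_0$, and let $r_1,\dots,r_N$ be the remaining ones. At most $|V_0|+N(q-1)|V_0|$ elements of $\Lambda$ fail to have the form $ae_i+w$. It remains to bound $N$, and we assume $N\ge1$.

Define $\PP$ and $\QQ$ using $e_1,\dots,e_d$, and let $j\ne j'$. By Step 2, every nontrivial combination of $r_j$ and $r_{j'}$ involves at least $T$ of the $e_i$. Since $P_S\ge\alpha_0$ pointwise, the expectation under $P_S$ of any nontrivial additive character has modulus at most $\theta$. So under $\QQ$, given $\by$, all nontrivial Fourier coefficients of the pair $(\bx(r_j),\bx(r_{j'}))$ have modulus at most $\theta^T$. By Fourier inversion, this pair takes each value with probability within $\theta^T$ of $q^{-2}$. It follows that
\[
\bm Z:=\frac1N\sum_{j=1}^N\Big(\mathbf 1[\bx(r_j)\in\bS]-\frac\ell q\Big)\qquad\text{satisfies}\qquad\E_{\QQ}[\bm Z^2]\le\frac1N+q^2\theta^T\le\frac1N+\frac\nu2\ .
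\]
On the other hand, $\E_{\PP}[\bm Z]\ge\Delta$ and $\bm Z\le1$. So the event $\mathcal E=\{\bm Z\ge\Delta/2\}$ has $\PP(\mathcal E)\ge\Delta/2$. By~\eqref{eq:KL} and the data-processing inequality,
\[
B\ge D_q(\PP\|\QQ)\ge\PP(\mathcal E)\log_q\frac{1}{\QQ(\mathcal E)}-1\ .
\]
Thus $\QQ(\mathcal E)\ge q^{-2(B+1)/\Delta}$, which gives $\E_{\QQ}[\bm Z^2]\ge\nu$. We conclude that $N\le2/\nu$.
\end{proof}

\section{Evaluating the List-Recovery Constant}\label{sec:constant}

\subsection{Multiplicative Symmetries}

Let $G\le\F_q^\times$ have order $g\ge2$. Its orbits on $\F_q$ are $\{0\}$ and $(q-1)/g$ sets of size $g$. So $G$-invariant $\ell$-sets exist exactly when $\ell\equiv0$ or $1\pmod g$, and then their number is $N_g=\binom{(q-1)/g}{\lfloor\ell/g\rfloor}$. By Vandermonde's identity and Pascal's rule,
\begin{equation}\label{eq:Ng}
N_g^{\,g}\le\binom{q-1}{g\lfloor\ell/g\rfloor}<\binom q\ell\ .
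\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:coprime}]
As $b=1$, we have $x=0$ throughout $\Omega_F$. So an admissible distribution can exist only if $W=0$. For such a frame, the best distribution is uniform on the $G$-invariant $\ell$-sets. It contributes $B-1+h$ if $G=\{1\}$, and $g\log_qN_g$ if $|G|=g\ge2$. All these numbers are less than $B$, by~\eqref{eq:Ng} and $h<1$.
\end{proof}

\subsection{Additive Symmetries}

\begin{proof}[Proof of Proposition~\ref{prop:F4}]
Use the frame $(\F_4,\F_2,\{1\})$. Let $\bx(1)$ be uniform on $\F_4$, and let $\bS$ be uniform among the $2$-sets invariant under translation by $\bx(1)$. This distribution is admissible, as $H_4(\bx)=1>h$. There are $6$ choices for $\bS$ if $\bx(1)=0$, and $2$ otherwise. The value is therefore $\frac14\log_46+\frac34\log_42=\frac14\log_448$, and $|M||G|=2$.
\end{proof}

The upper bound in Theorem~\ref{thm:growth} comes from the following lemma, proved in Section~\ref{subsec:M}.

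\begin{lemma}\label{lem:M}
Let $\chi=1/\log_2(q/b)$. If the frame $(W,M,G)$ has an admissible distribution, then $\beta\dim_pM\le(1+4\chi)s$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Put $t=\rho/(1-\ell/q)$. Concavity of $h_{q,\ell}$ gives $h\ge t+(1-t)\log_qb$, so $\beta\ge t\ge\rho$. Also $\beta<1$, because $h<1$.

For the upper bound, \eqref{eq:valbound} and~\eqref{eq:Ng} give $|G|\val_F(\pi)\le|G|\,H_q(\bS)\le B$ for every admissible $\pi$. Lemma~\ref{lem:M} gives $|M|\le b^{(1+4\chi)/\beta}$.

For the lower bound, the trivial frame settles the case $s=0$. Let $s\ge1$ and $k=\lfloor s/\beta\rfloor\ge s$, and take the frame $(\F_q^k,\F_p^k,\{1\})$. Let $\bx$ be uniform among the functionals with $\dim_px(M)\le s$. Given $\bx$, let $\bS$ be uniform among the $\ell$-sets invariant under translation by $\bx(M)$.

These functionals correspond to the $k\times m$ matrices over $\F_p$ of rank at most $s$. There are at least $p^{s(m+k-s)}$ of them. This is clear if $k=s$. If $k>s$, then since also $m>s$, the number of matrices of rank exactly $s$ is
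\[
\prod_{i=0}^{s-1}\frac{(p^m-p^i)(p^k-p^i)}{p^s-p^i}\ge p^{s(m+k-s)}\ ,
\]
where we used $p^{i-m}+p^{i-k}\le p^{i-s}$. Since $\log_qb=s/m$ and $k\le s/\beta$, we obtain
\[
H_q(\bx)\ge s(1-\log_qb)+k\log_qb\ge hk\ .
\]
That is, $\sigma(W)\ge0$. By~\eqref{eq:submod}, the subspaces that minimize $\sigma$ are closed under sums, so there is a unique largest one. The distribution of $\bx$ is invariant under $\mathrm{GL}_k(\F_p)$, and hence so is this subspace. The $\F_q$-span of $\mathrm{GL}_k(\F_p)$ is the full matrix algebra, so the subspace is $0$ or $W$. Both have nonnegative surplus, and the distribution is therefore admissible.

The group $\bx(M)$ lies in an additive subgroup of order $b$. Taking unions of its cosets gives $H_q(\bS|\bx)\ge\log_q\binom{q/b}{\ell/b}$. So the value is at least $\log_q\binom{q/b}{\ell/b}-1+h$. As $|M|=p^k$, the lower bound follows.

Finally, $C\le\ell^{1+5/\rho}$ holds because $\chi\le1$, $b\le\ell$, $B\le\ell$ and $\beta\ge\rho$. If $\ell=2^s$ and $q=2^m\to\infty$, then $b=\ell$, $\chi\to0$ and $\beta\to\rho$, and the bracket in the lower bound equals $h-\log_q\ell\to\rho$. This gives the last assertion.
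\end{proof}

\subsection{Proof of Lemma~\ref{lem:M}}\label{subsec:M}

Fix an admissible distribution. For an additive subgroup $N\subseteq W$, write $\rk N=\dim\spa(N)$.

\begin{claim}\label{claim:corank}
Let $M'\le M$ be an additive subgroup of rank $k$, and let $\br=k-\rk(M'\cap\ker\bx)$. Then $\beta k\le(1+\chi)\E[\br]+3\chi$.
\end{claim}

\begin{proof}
Let $W'=\spa(M')$. For $x$ in the support of $\bx$, let $K_x=\spa(M'\cap\ker x)$. The group $M'\cap K_x=M'\cap\ker x$ spans $K_x$ and has index at most $b$ in $M'$.

We count the spaces $K_x$ of a given dimension $k-r$. Draw $k-r$ independent uniform elements of $M'$. With probability at least $b^{-(k-r)}$ they all lie in $K_x$. A subspace of codimension $i$ in $K_x$ contains at most a $p^{-i}$ fraction of $M'\cap K_x$, because the image of this group spans the quotient. So, conditionally on lying in $K_x$, the samples form a basis of it with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. The events of forming a basis of different spaces are disjoint. Hence there are at most $4b^{k-r}$ such spaces.

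Exactly $q^r$ functionals on $W'$ vanish on each of these spaces. So, given $\br=r$, the restriction $\bx_{W'}$ takes at most $4b^k(q/b)^r$ values. Comparing $\br$ with the distribution $r\mapsto2^{-r-1}$ gives $H_q(\br)\le(1+\E[\br])\log_q2$. Therefore
\[
hk\le H_q(\bx_{W'})\le(3+\E[\br])\log_q2+k\log_qb+\E[\br]\log_q(q/b)\ .
\]
Subtract $k\log_qb$ and divide by $\log_q(q/b)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:M}]
We may assume $M\ne0$. Build a chain $0=W_0<W_1<\dots<W_t=W$ by choosing $W_i$, among the subspaces that properly contain $W_{i-1}$, to maximize
\[
\tau_i:=\frac{\dim_p(M\cap W_i)-\dim_p(M\cap W_{i-1})}{\dim W_i-\dim W_{i-1}}\ .
\]
Since $M$ spans $W$, each $\tau_i$ is positive. By maximality and induction, $W_i$ is spanned by $M\cap W_i$. Also $\tau_i\ge\tau_{i+1}$, as otherwise $W_{i+1}$ would have been a better choice than $W_i$. Put $k_i=\dim W_i$, $\tau_{t+1}=0$ and $w_i=\tau_i-\tau_{i+1}\ge0$. Summation by parts gives $\dim_pM=\sum_iw_ik_i$.

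Fix $x$ in the support of $\bx$. Let $N_i=M\cap W_i\cap\ker x$ and $r_i(x)=k_i-\rk N_i$. Consider $U=W_{i-1}+\spa(N_i)$. The quotient $N_i/N_{i-1}$ embeds in $(M\cap U)/(M\cap W_{i-1})$, and $\dim(U/W_{i-1})\le\rk N_i-\rk N_{i-1}$. By the maximality of $\tau_i$,
\[
\dim_pN_i-\dim_pN_{i-1}\le\tau_i(\rk N_i-\rk N_{i-1})\ .
\]
Summing by parts again gives $\dim_pN_t\le\sum_iw_i\rk N_i$. Hence
\begin{equation}\label{eq:BL}
s\ge\dim_px(M)=\dim_pM-\dim_pN_t\ge\sum_iw_ir_i(x)\ .
\end{equation}
Since $H_q(\bx_{W_1})>0$, some $x$ in the support is nonzero on $W_1$. For this $x$ all the $r_i(x)$ are at least $1$, so $\sum_iw_i\le s$. Now apply Claim~\ref{claim:corank} to each group $M\cap W_i$, and take expectations in~\eqref{eq:BL}:
\[
\beta\dim_pM=\sum_iw_i\beta k_i\le(1+\chi)\sum_iw_i\E[r_i(\bx)]+3\chi\sum_iw_i\le(1+4\chi)s\ .\qedhere
\]
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:threshold}}\label{app:threshold}

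We follow the first- and second-moment argument of~\cite{MRRSW}. In this appendix, everything except $n$ is constant. A fixed $r$-dimensional subspace of $\F_q^n$ lies in $\cC$ with probability $\psi^r$, where $\psi=q^{-\lceil(h+\eps)n\rceil}$. We use the standard fact that, over a fixed alphabet, the number of sequences of length $n$ with a given attainable empirical distribution $\tau$ is $q^{nH_q(\tau)-O(\log n)}$.

\begin{proof}
For the upper bound, suppose that $L=\cL(\eps_1)+1$ codewords each miss the input lists $S_1,\dots,S_n$ at most $\rho n$ times. Let $\Lambda$ be the set of these codewords and $V$ its span. For a uniformly random coordinate $i$, let $\bx$ be evaluation at $i$ and let $\bS=S_i$. This configuration is too large to be $\eps_1$-abundant. So some $U\le V$, of dimension $r$ with $1\le r\le L$, has $H_q(\bx_U)<(h+\eps_1)r$.

A basis of $U$ forms an $n\times r$ matrix of rank $r$ whose empirical row distribution has entropy less than $(h+\eps_1)r$. There are at most $n^{O(1)}q^{(h+\eps_1)rn}$ such matrices, and the columns of each lie in $\cC$ with probability $\psi^r$. By a union bound, the probability that $L(\cC)\ge L$ is $o(1)$.

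For the lower bound, take an $\eps_2$-abundant configuration of size $\cL(\eps_2)$. Form a multiset of $n$ pairs by taking $\lfloor n\Pr[(\bx,\bS)=(x,S)]\rfloor$ copies of each $(x,S)$, and padding with copies of $(0,S_0)$ for some $S_0\ni0$. Each ordering $(x_1,S_1),\dots,(x_n,S_n)$ of this multiset gives a linear map $\phi=(x_1,\dots,x_n):V\to\F_q^n$. Every word of $\phi(\Lambda)$ misses the lists $S_i$ at most $\rho n$ times. Let $\Phi$ be the set of these maps. They are injective for large $n$, because $\bx(u)$ has positive entropy for each $u\ne0$. So it suffices to show that the number $\bm N$ of maps $\phi\in\Phi$ with $\phi(V)\subseteq\cC$ is positive with high probability.

For independent uniform $\phi,\phi'\in\Phi$,
\[
\frac{\E[\bm N^2]}{\E[\bm N]^2}=\E_{\phi,\phi'}\big[\psi^{-\dim(\phi(V)\cap\phi'(V))}\big]\le1+\sum_{0\ne U\le V}\psi^{-\dim U}\Pr[\phi'(U)\subseteq\phi(V)]\ .
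\]
The restriction of $\phi'$ to $U$ is uniform on a set of $q^{nH_q(\bx_U)-o(n)}$ maps. Only $O(1)$ linear maps send $U$ into $\phi(V)$. By abundance, the term of $U$ is at most $q^{-(\eps_2-\eps)n\dim U+o(n)}$. The ratio is thus $1+o(1)$, and Chebyshev's inequality completes the proof.
\end{proof}

\end{document}
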